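# Sequential mechanism design without taxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt and Estévez-Fernández showed that when players speak one after another, strategies that are dominant against fixed later announcements can reduce Clarke taxes. We determine what such strategies can achieve with no money at all, when a large population, called in random order, chooses a lottery over at least three projects. We give a necessary and sufficient condition for a continuous decision rule to be approximately implementable. It applies on every compact set of populations, provided that none of them is confined to one preference and its opposite. If each preference is held by less than half of each population, the condition is automatic. Normalized social welfare can then be maximized to any accuracy without taxes, which simultaneous strategy-proof mechanisms in general cannot do. For games in which the players move once each, the same condition characterizes approximate implementation in subgame perfect equilibrium and, on finite sets of populations, in perfect Bayesian equilibrium.

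## 1 Introduction

### 1.1 Motivation

The Clarke mechanism selects the best public project, but the players pay for it with taxes that leave the group. Apt and Estévez-Fernández [2007] proposed to reduce this loss by having the players speak publicly, in an order drawn by Nature. In their model an action is dominant if, given the actions already taken, it is a best reply to every list of later actions. They found dominant strategies that lower the taxes, though not always to zero.

Their definition covers arbitrary sequential pre-Bayesian games, and it has force even without money. Take three projects and two players with strict preferences. Player 1 announces one member of each pair of projects. Player 2 then names a pair, and its announced member is carried out. It is dominant for player 1 to announce the better member of each pair. Having heard him, player 2 also has a dominant action, which he would lack if they moved together. The outcome is the favourite of player 2 among the two best projects of player 1. This rule is onto and has no dictator, so the Gibbard–Satterthwaite theorem does not extend to this model.

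This raises two questions. Which decision rules can such games implement? And are taxes needed at all?

### 1.2 Sequential mechanisms without taxes

We answer these questions for large populations and approximate implementation. The only obstacle turns out to be the power of groups with identical preferences, which we express in a condition (L). Theorem 2.2 states that a continuous rule on a compact set of populations is implementable exactly when it satisfies (L). The theorem excludes populations confined to one preference and its opposite.

If no preference is held by half of a population, every continuous rule on such a set is implementable. In particular, the sum of normalized valuations can be maximized to any accuracy per player, with no transfers on or off the path of play. This fails if the players move simultaneously, if the order is adversarial, or if a preference may be held by exactly half of the players.

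Dominance in this model holds the later *actions* fixed, so it disregards how later players would react to a deviation. We therefore also treat players who anticipate all reactions. Our games come from trees in which each player moves at most once, and their dominant plays are exactly the pure subgame perfect equilibria of these trees played in the reverse order. Theorem 6.1 shows that on finite sets of populations (L) remains the exact condition when the players of such a tree know only their own types and the population.

The games treat different positions differently and are very large. We give no bound on the number of players required.

### 1.3 Related work

Apt and Estévez-Fernández [2009] and Apt and Markakis [2009] continued the study of these strategies under the name *optimal strategies*. Their results concern Groves mechanisms.

For simultaneous mechanisms without money the basic restrictions are due to Gibbard [1973, 1977] and Satterthwaite [1975]. Filos-Ratsikas and Miltersen [2013] study the welfare objective used here and show that no truthful mechanism guarantees a fraction 0.94 of the optimum. In large electorates general rules can be approximated if truthfulness is only approximate (Birrell and Pass [2011]) or rests on the voters' beliefs (Núñez and Pivato [2019]). Our dominance inequalities are exact and involve no beliefs.

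The closest positive results concern virtual implementation, introduced by Matsushima [1988] and Abreu and Sen [1991] for Nash equilibrium under complete information. Abreu and Matsushima [1992] gave finite mechanisms, and Glazer and Perry [1996] gave a version for backward induction. The idea of magnifying a small incentive in many steps comes from these two papers, whose constructions rely on punishing players individually. Here all outcomes are public, players may have identical preferences, and each moves once. With money, Echenique and Núñez [2022] obtain efficiency in subgame perfect equilibrium with one move per player. Xia and Conitzer [2010] show that common voting rules can perform badly when played in this way.

We use voting by veto, due to Mueller [1978]. Lemma 4.1 adapts the familiar link between backward induction and iterated dominance (see Moulin [1979]). A reversal of the order also occurs in the analysis of vetoes by Moulin [1981].

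### 1.4 Plan of the paper

Section 2 gives the model and the main theorem. Section 3 shows that (L) is necessary. Section 4 introduces decision trees, and Section 5 uses them to prove sufficiency. Section 6 treats Bayesian players. Section 7 applies the results to the choice of a project.

## 2 Preliminaries

There are $m\ge3$ projects. Let $\Delta\subseteq\mathbb R^m$ be the set of lotteries over them, let $\bar p$ be the uniform lottery, and let $V:=\{x\in\mathbb R^m:\sum_kx_k=0\}$. Norms are Euclidean.

Players maximize expected utility and are not indifferent between all projects. After shifting and rescaling, a ***type*** is therefore a point $\theta$ of the unit sphere $\Theta$ of $V$. Its utility from $p\in\Delta$ is $\theta\cdot p$.

A ***population*** is a Borel probability measure $\mu$ on $\Theta$. We write $\mu(\tau)$ for $\mu(\{\tau\})$, and call $\mu$ ***collinear*** if $\mu(\tau)+\mu(-\tau)=1$ for some $\tau$. Populations form a compact space under the Wasserstein distance $d$, which metrizes weak convergence. For open $C\subseteq\Theta$ the function $\mu\mapsto\mu(C)$ is lower semicontinuous. A ***decision rule*** on a set $K$ of populations is a function $F:K\to\Delta$.

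A ***game*** consists of finite action sets $A_1,\dots,A_n$ and an outcome function $g:A_1\times\dots\times A_n\to\Delta$. Player $i$ is whoever occupies position $i$. He knows his own type and the earlier actions $a_{<i}$. An action $a_i$ is ***dominant*** for $\theta_i$ after $a_{<i}$ if
$$\theta_i\cdot g(a_{<i},a_i,a_{>i})\ \ge\ \theta_i\cdot g(a_{<i},a_i',a_{>i})\qquad\text{for all }a_i',\ a_{>i}.$$
A strategy is dominant if it prescribes a dominant action for every $a_{<i}$ and $\theta_i$. This is the definition in Section 5.2 of Apt and Estévez-Fernández [2007]. A ***dominant play*** for a type profile is a joint action $a$ in which each $a_i$ is dominant for $\theta_i$ after $a_{<i}$.

We call $F$ ***implementable*** if for every $\varepsilon>0$ there is a game with the following two properties.

- Every player has a dominant strategy.
- For every $\mu\in K$, if the types are drawn independently from $\mu$, then with probability at least $1-\varepsilon$ *every* dominant play $a$ satisfies $|g(a)-F(\mu)|\le\varepsilon$.

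The independent draws can be replaced by Nature's choice of the order.

**Note 2.1.** *Suppose such a game has $n_0$ positions. Take $n\ge n_0$ players with fixed types whose empirical distribution $\mu$ lies in $K$. Order them uniformly at random and let the first $n_0$ play. Then the same conclusion holds with probability at least $1-\varepsilon-n_0^2/n$.*

Indeed, sampling $n_0$ players with and without replacement differ by at most $n_0^2/n$ in total variation.

The following condition concerns like-minded players.

> **(L)** For all $k\ge1$, $\mu_1,\dots,\mu_k\in K$ and $\tau_1,\dots,\tau_k\in\Theta$ with
> $$\sum_{j=1}^k\bigl(1-\mu_j(\tau_j)\bigr)\le1,\tag{1}$$
> there is $p\in\Delta$ such that $\tau_j\cdot p\le\tau_j\cdot F(\mu_j)$ for all $j$.

Intuitively, (1) says that the opponents of the $k$ groups fit together into one society. The lottery $p$ is what they produce together, and each group can secure at least that much against its own opponents. We say that (L) holds ***strictly*** if $p$ can always be chosen to make all $k$ inequalities strict.

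**Theorem 2.2.** *Let $m\ge3$, let $K$ be a compact set of non-collinear populations, and let $F:K\to\Delta$ be continuous. The following are equivalent.*

*(i) $F$ is implementable.*

*(ii) For every $\varepsilon>0$ some game has Borel dominant strategies whose expected outcome under each $\mu\in K$ is within $\varepsilon$ of $F(\mu)$.*

*(iii) $F$ satisfies (L).*

To see that (i) implies (ii), let each player use his first dominant action in a fixed enumeration. The other two implications are proved in Sections 3 and 5.

**Corollary 2.3.** *Let $K$ be compact, with $\mu(\tau)<\frac12$ for all $\mu\in K$ and $\tau\in\Theta$. Then every continuous $F:K\to\Delta$ is implementable.*

**Proof.** No member of $K$ is collinear. Inequality (1) forces $k=1$, and then $p:=F(\mu_1)$ serves. □

## 3 Like-minded players

We begin with necessity.

**Lemma 3.1.** *Fix a game and Borel dominant strategies, and let $E(\mu)$ be the expected outcome under $\mu$. Then $E$ satisfies (L) on the set of all populations.*

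**Proof.** Assume (1), and choose disjoint intervals $I_j\subseteq[0,1]$ of lengths $1-\mu_j(\tau_j)$. We couple $k$ type profiles. Independently for each position $i$, draw $U_i$ uniformly from $[0,1]$. In profile $j$, player $i$ has type $\tau_j$ if $U_i\notin I_j$. Otherwise his type is drawn from $\mu_j$ conditioned on differing from $\tau_j$. Profile $j$ then consists of independent draws from $\mu_j$. Let $a^j$ be the play that the given strategies produce for it.

Put $b_i:=a_i^j$ if $U_i\in I_j$, and $b_i:=a_i^1$ if $U_i$ lies in none of the intervals. Fix $j$, and turn $b$ into $a^j$ by replacing coordinates $1,\dots,n$ in that order. If $U_i\in I_j$, step $i$ changes nothing. Otherwise it inserts an action that is dominant for $\tau_j$ after the current prefix $a^j_{<i}$. Hence $\tau_j\cdot g(b)\le\tau_j\cdot g(a^j)$. The expectation of $g(b)$ is the required $p$. □

Since $\Delta$ is compact, (L) is preserved under pointwise limits. So (ii) implies (iii) in Theorem 2.2.

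For the converse we need two observations. The first provides slack in (L).

**Lemma 3.2.** *On the non-collinear populations, the continuous rule $G(\mu):=\bar p+\frac1m\int\theta\,d\mu(\theta)$ satisfies (L) strictly.*

**Proof.** Assume (1), and put $\beta_j:=1-\mu_j(\tau_j)$ and $\bar\mu_j:=\int\theta\,d\mu_j$. Since $\mu_j$ is not collinear, $\tau_j\cdot\bar\mu_j>1-2\beta_j$. So for every probability vector $\lambda$,
$$\sum_j\lambda_j\tau_j\cdot\bar\mu_j\ >\ 1-2\max_j\lambda_j\ \ge\ -\Bigl|\sum_j\lambda_j\tau_j\Bigr|\ =\min_{x\in V,\,|x|\le1}\ \sum_j\lambda_j\tau_j\cdot x .$$
The first inequality uses (1), and the second is the triangle inequality. By the minimax theorem some $x\in V$ with $|x|\le1$ has $\tau_j\cdot x<\tau_j\cdot\bar\mu_j$ for all $j$. Take $p:=\bar p+x/m$. □

The second observation says that a move in direction $\tau$ can be offered in two versions, so that nearly everybody of a type other than $\tau$ objects to one of them. For $b^+,b^-\in V$ define the disjoint open sets
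$$C^+:=\{\theta\in\Theta:\theta\cdot b^+<\min(0,\theta\cdot b^-)\},\qquad C^-:=\{\theta\in\Theta:\theta\cdot b^-<\min(0,\theta\cdot b^+)\}.$$
We call them the ***cones*** of $b^\pm$. They do not change when both vectors are multiplied by the same positive number.

**Lemma 3.3.** *For every population $\mu$, type $\tau$ and $\eta>0$ there are $b^\pm\in V$ with $1\le\tau\cdot b^\pm\le1+\eta$ and*
$$\mu(C^+)+\mu(C^-)>1-\mu(\tau)-\eta .$$

**Proof.** For $\theta\ne\pm\tau$, the vectors $v\in V\cap\tau^\perp$ with $\theta\cdot v=0$ form a proper subspace. By Fubini's theorem we can therefore choose $v\in V\cap\tau^\perp$ such that $\theta\cdot v\ne0$ for $\mu$-almost all $\theta\ne\pm\tau$. Put
$$b^+:=\tau+sv,\qquad b^-:=(1+\eta)\tau-sv .$$
Then $-\tau\in C^-$, and each $\theta$ with $\theta\cdot v\ne0$ lies in $C^+\cup C^-$ for all large $s$. So a large $s$ serves. □

## 4 Decision trees

### 4.1 Playing a tree from the leaves upwards

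A ***decision tree*** is a finite rooted tree with lotteries at its leaves. Each inner node is either a chance node, with positive probabilities on its children, or is labelled by a player. The labels strictly decrease along each path from the root.

A tree defines a game. An action of player $i$ selects a child of every node labelled $i$. A joint action gives each node a ***value*** in $\Delta$: a leaf has its lottery, a chance node averages its children, and a labelled node takes the value of the selected child. The outcome is the value of the root.

Given the types, a ***solution*** is a joint action that selects, at every node labelled $i$, a child whose value is best for $\theta_i$. Solutions are the pure subgame perfect equilibria of the tree played from the root under complete information. In that play the highest label moves first, whereas in our game player 1 speaks first.

**Lemma 4.1.** *In the game of a decision tree every player has a dominant strategy, and the dominant plays are exactly the solutions.*

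**Proof.** No path contains two nodes labelled $i$, so
$$g(a)=\sum_{v\text{ labelled }i}\rho_v\,x_{a_i(v)}+r .$$
Here the probability $\rho_v$ of reaching $v$ depends only on $a_{>i}$, the value $x_c$ of each child $c$ of $v$ depends only on $a_{<i}$, and $r$ does not depend on $a_i$. Thus selecting a best child everywhere is dominant. Conversely, each $\rho_v$ is positive for some $a_{>i}$, so a dominant action must select a best child everywhere. □

We shall implement rules by trees. Hence, under the assumptions of Theorem 2.2, condition (L) also characterizes approximate implementation by decision trees in pure subgame perfect equilibrium.

### 4.2 Reading the types

We first show that the outcome can depend in an arbitrary way on a sample of types, provided that the dependence is very slight.

A ***menu*** is a list $e_1,\dots,e_q\in V$ together with a margin $\gamma>0$. A type $\theta$ ***reads as*** $j$ if $\theta\cdot e_j\ge\theta\cdot e_k+\gamma$ for all $k\ne j$. If there is no such $j$, the type is ***unreadable***. Write $[q]:=\{1,\dots,q\}$.

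**Lemma 4.2.** *For every $\delta\in(0,1)$ there are $c_1,\dots,c_q\in\Theta$ with the following property. For every integer $Q>q^2$ there are $Q$ menus of length $q$ such that*

*(i) a type that reads as $j$ in one of them is within $\delta$ of $c_j$;*

*(ii) each type is unreadable in at most $q^2$ of them.*

**Proof.** Let $c_1,\dots,c_q$ be a $\rho$-net of $\Theta$, where $\rho:=\delta^2/4$. Use the lists $e_j:=t^jc_j$ for $Q$ distinct numbers $t>1$ with $t^q\le1+\rho$. If $j$ is a best index for $\theta$, then $\theta\cdot e_j\ge1-\rho$. So $\theta\cdot c_j\ge1-2\rho>0$, which gives (i).

If $j\ne k$ are both best, then $t^{j-k}=(\theta\cdot c_k)/(\theta\cdot c_j)$, and this determines $t$. So the gap between the two largest numbers $\theta\cdot e_j$ vanishes in at most $q^2$ of the lists. The $(q^2+1)$-th smallest of the $Q$ gaps is thus a positive continuous function on $\Theta$. Take its minimum as $\gamma$. □

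Fix a menu. Let $R_N$ be the set of maps $x:[q]^N\to\Delta$ for which some tree with labels at most $N$ has the following property: whenever the types of players $1,\dots,N$ read as the word $w$, every solution has outcome $x(w)$. Interiors of sets of such maps are taken in the affine space of maps into $\bar p+V$. We identify a vector with the corresponding constant map.

**Lemma 4.3.** *$R_N$ has non-empty interior.*

**Proof.** We have $R_0=\Delta$. Let $x$ be an interior point of $R_{N-1}$, and choose $t>0$ so that all $x+te_j$ are interior points too. Take any maps $h_1,\dots,h_q:[q]^{N-1}\to V$ so small that $x+te_j+h_j\in R_{N-1}$ and all values of $h_j$ have norm below $t\gamma/2$.

Let player $N$ choose among trees for these $q$ maps. If his type reads as $j$, he strictly prefers the $j$-th. So $R_N$ contains
$$(w,j)\mapsto x(w)+te_j+h_j(w).$$
As the $h_j$ vary, these maps cover an open set. □

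## 5 Magnifying the dependence

We now prove that (iii) implies (i) in Theorem 2.2. The maps that trees can realize form a convex set, and a round of vetoes will cross every tangent hyperplane of this set that (L) does not account for.

**Lemma 5.1.** *Let $R$ be a convex set with non-empty interior in a finite-dimensional Euclidean affine space, and let $x\notin\overline R$. There are $z\in\overline R$ and a vector $\ell\neq0$ such that*

*(i) $\ell\cdot y\le\ell\cdot z<\ell\cdot x$ for all $y\in R$;*

*(ii) if $\ell\cdot h<0$, then $z+th\in R$ for all small $t>0$.*

**Proof.** A closed convex set with non-empty interior is the intersection of its tangent half-spaces, that is, those bounded by the unique supporting hyperplane at some point (Rockafellar [1970, Theorem 18.8]). One of them excludes $x$, which gives $z$, $\ell$ and (i).

If the ray in (ii) missed the interior of $\overline R$, separating the two would give a second supporting hyperplane at $z$. So the ray meets that interior, which equals the interior of $R$. Convexity gives (ii). □

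**Proof of (iii) ⇒ (i).** For $0<s<1$ the rule $(1-s)F+sG$ satisfies (L) strictly, by Lemma 3.2. These rules converge uniformly to $F$ as $s\to0$. So we may assume that $F$ satisfies (L) strictly. Fix $\varepsilon\in(0,1)$.

*Step 1: choosing the accuracy.* Let $Z$ be the set of tuples $(\nu_j,\tau_j)_{j\le k}$, with $1\le k\le m$, $\nu_j\in K$ and $\tau_j\in\Theta$, for which no $p\in\Delta$ satisfies $\tau_j\cdot p<\tau_j\cdot F(\nu_j)$ for all $j$. Since $F$ is continuous, $Z$ is compact. Write
$$\pi_\omega(\nu,C):=\inf\{\mu(C):d(\mu,\nu)\le\omega\}.$$
We claim that there is $\omega\in(0,1)$ such that every tuple in $Z$ has vectors $b_j^\pm$, with cones $C_j^\pm$, satisfying
$$\tau_j\cdot b_j^\pm>0\qquad\text{and}\qquad\sum_{j,\pm}\pi_\omega(\nu_j,C_j^\pm)>1.\tag{2}$$

Consider one tuple in $Z$. Since (L) holds strictly, the tuple violates (1). Lemma 3.3 therefore gives vectors with $\tau_j\cdot b_j^\pm>0$ and $\sum_{j,\pm}\nu_j(C_j^\pm)>1$. By lower semicontinuity, (2) holds for some radius $2\omega$. The same vectors satisfy (2) with radius $\omega$ for all sufficiently close tuples. A finite subcover of $Z$ proves the claim.

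Decreasing $\omega$ preserves (2). So we also assume that $|F(\mu)-F(\nu)|\le\varepsilon$ whenever $\mu,\nu\in K$ and $d(\mu,\nu)\le\omega$.

*Step 2: sampling.* Choose $N$ so that, for every population $\mu$, the empirical distribution of $N$ independent draws is within $\omega/4$ of $\mu$ with probability at least $1-\varepsilon$. A uniform $N$ is obtained by cutting $\Theta$ into finitely many small cells and applying Chebyshev's inequality to each. Apply Lemma 4.2 with $\delta:=\omega/4$ and $Q>Nq^2/\varepsilon$.

For $w\in[q]^N$ let $\hat\mu_w$ be the empirical distribution of $c_{w_1},\dots,c_{w_N}$. Let $\Lambda$ be the set of words with $d(\hat\mu_w,K)\le\omega/2$. For $w\in\Lambda$ fix a point $\nu_w\in K$ nearest to $\hat\mu_w$. If the first $N$ types read as $w$ and their empirical distribution is within $\omega/4$ of some $\mu\in K$, then
$$w\in\Lambda\qquad\text{and}\qquad d(\mu,\nu_w)\le\omega.\tag{3}$$

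Until Step 5, fix one of the $Q$ menus. Let $R$ be the set of maps $x:\Lambda\to\Delta$ such that for every $\eta>0$ some tree has the following property.

> Let the first $N$ types read as $w\in\Lambda$, and draw the remaining types independently from any $\mu$ with $d(\mu,\nu_w)\le\omega$. Then with probability at least $1-\eta$ every solution has outcome $x(w)$.

The set $R$ contains the constant maps. It is convex, because two trees can be joined by a chance node. By Lemma 4.3 it has non-empty interior.

*Step 3: a round of vetoes.* Let $b1_w$ denote the map equal to $b$ at $w$ and to $0$ elsewhere. Let $S\subseteq\Lambda$, and for $w\in S$ let $b_w^\pm$ be vectors whose cones satisfy
$$\sum_{w\in S,\pm}\pi_\omega(\nu_w,C_w^\pm)>1 .$$
We claim that
$$z+b_w^\pm1_w\in R\ \text{ for all }w\in S\text{ and both signs}\quad\Longrightarrow\quad z\in R.\tag{4}$$
Since $C_w^+$ and $C_w^-$ are disjoint, $|S|\ge2$. So the premise already implies that $z$ takes its values in $\Delta$.

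Choose integers $k_w^\pm\ge0$ with positive sum $M$ such that each non-zero one satisfies $k_w^\pm/M<\pi_\omega(\nu_w,C_w^\pm)$. We may multiply them all by a large integer. Create $k_w^\pm$ tokens of kind $(w,\pm)$, and associate with this kind a tree for $z+b_w^\pm1_w$ with error probability $\eta/(4|S|)$.

Now take $M-1$ new players, with labels above $N$ and above all labels in these trees. Starting at the root, and in decreasing order of labels, each of them removes one token. The tree of the surviving token follows.

Let $w$ be the actual word. With probability at least $1-\eta/2$, all solutions of the associated trees have their intended outcomes. The tokens of kind $(w,\pm)$ then have value $z(w)+b_w^\pm$, and all other tokens have value $z(w)$. If $w\notin S$, we are done.

Suppose $w\in S$. For large $M$, with probability at least $1-\eta/2$, at least $k_w^+$ of the new players have types in $C_w^+$ and at least $k_w^-$ have types in $C_w^-$. By Chebyshev's inequality this is uniform in $\mu$.

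Call a node of the removal phase *safe* if the number of new players yet to move with types in $C_w^+$ is at least the number of remaining $(w,+)$-tokens. We show by backward induction that no solution leads from a safe node to a $(w,+)$-token.

- At a final safe node there is no such token.
- If the mover's type is not in $C_w^+$, all children are safe.
- If his type is in $C_w^+$, he reaches a safe child by removing a $(w,+)$-token, or any token if none of that kind remains. This leads to a token of another kind, which he strictly prefers to a $(w,+)$-token by the definition of $C_w^+$. So none of his best choices leads to a $(w,+)$-token.

The root is safe, and the same argument applies to $(w,-)$. Hence the surviving token has value $z(w)$. This proves (4).

*Step 4: reaching the rule.* Put $x^*(w):=F(\nu_w)$. We claim that $x^*\in\overline R$. Otherwise take $z$ and $\ell:\Lambda\to V$ from Lemma 5.1, where $\ell\cdot x=\sum_w\ell(w)\cdot x(w)$. Whenever $\ell(w)\ne0$, put $\tau_w:=-\ell(w)/|\ell(w)|$.

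The convex sets $\{p\in\Delta:\tau_w\cdot p<\tau_w\cdot F(\nu_w)\}$ have no common point. Indeed, a common point would be a constant map $p\in R$ with $\ell\cdot p>\ell\cdot x^*$. By Helly's theorem, some at most $m$ of these sets, indexed by $S$ say, have no common point. So $(\nu_w,\tau_w)_{w\in S}\in Z$, and Step 1 supplies vectors $b_w^\pm$ satisfying (2). In particular $\ell(w)\cdot b_w^\pm<0$.

Choose $\sigma>0$ so small that $\ell\cdot(\sigma\ell+b_w^\pm1_w)<0$ for all $w\in S$ and both signs. By Lemma 5.1(ii), for small $t>0$ all the maps
$$(z+t\sigma\ell)+tb_w^\pm1_w$$
belong to $R$. By (4), $z+t\sigma\ell\in R$. This contradicts Lemma 5.1(i).

*Step 5: combining the menus.* For each of the $Q$ menus, Step 4 gives $x\in R$ with $|x(w)-F(\nu_w)|\le\varepsilon$ for all $w\in\Lambda$. Take a tree for it with $\eta:=\varepsilon/Q$, and join these $Q$ trees by a uniform chance node.

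Let $\mu\in K$. By Lemma 4.2(ii), whatever the first $N$ types are, all of them are readable in at least a fraction $1-\varepsilon$ of the menus. By (3) and a union bound, with probability at least $1-2\varepsilon$ all solutions of the trees for those menus have outcomes within $2\varepsilon$ of $F(\mu)$. As $\Delta$ has diameter $\sqrt2$, every solution of the whole tree then has an outcome within $4\varepsilon$ of $F(\mu)$. Lemma 4.1 completes the proof. □

## 6 Bayesian players

Now let a tree be played from the root by players who know their own types, the previous moves and the population $\mu$. The designer knows only that $\mu\in K$.

A ***Bayesian solution*** under $\mu$ assigns values to the nodes as before, with one change. At a labelled node each type selects, measurably and possibly at random, a child whose value is best for it, and the value of the node is the $\mu$-expectation of the selected value. These are the perfect Bayesian equilibria, since the types of the players yet to move are independent draws from $\mu$ and the other types no longer matter.

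**Theorem 6.1.** *Let $m\ge3$, let $K$ be any finite set of populations, and let $F:K\to\Delta$. Then $F$ satisfies (L) iff for every $\varepsilon>0$ there is a decision tree in which, for each $\mu\in K$, every Bayesian solution has root value within $\varepsilon$ of $F(\mu)$.*

**Proof.** *Necessity.* Assume (1), and fix a Bayesian solution under each $\mu_j$, with values $x^j_v$. We show by induction that each node $v$ has a lottery $p_v$ with $\tau_j\cdot p_v\le\tau_j\cdot x^j_v$ for all $j$. Leaves and chance nodes are immediate.

At a labelled node, couple the $k$ types of the mover as in Lemma 3.1. Let $c_j$ be the child he selects under $\mu_j$. Put $c:=c_j$ if $U\in I_j$, and $c:=c_1$ if $U$ lies in no interval. For each $j$, either $c=c_j$ or the mover has type $\tau_j$. Hence
$$\tau_j\cdot p_c\le\tau_j\cdot x^j_c\le\tau_j\cdot x^j_{c_j}.$$
Let $p_v$ be the expectation of $p_c$. Applying this at the root and letting $\varepsilon\to0$ gives (L).

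*Sufficiency.* Let $R$ be the set of maps $x:K\to\Delta$ such that some tree has root value $x(\mu)$ in every Bayesian solution under each $\mu\in K$. It is convex and contains the constant maps.

Call a list $y=(y_1,\dots,y_q)$ of maps $K\to\mathbb R^m$ *tie-free* if, for each $\mu\in K$, $\mu$-almost every $\theta$ has a unique index $j$ maximizing $\theta\cdot y_j(\mu)$. Let $\Phi(y)(\mu)$ be the $\mu$-expectation of the maximizing $y_j(\mu)$. By Fubini's theorem, adding almost any constants from $V$ to the members of a list makes it tie-free. We call this *perturbing* the list.

Adding a player at the root shows that $R$ is closed under $\Phi$ on tie-free lists. Let $L\subseteq V^K$ be the linear space parallel to the affine hull of $R$. It contains the constants. It is also closed under $\Phi$ on tie-free lists, because $\Phi$ commutes with translations and positive scalings.

*Claim 1. If $\mu\ne\nu$ are in $K$, then $\{y(\mu)-y(\nu):y\in L\}=V$.*

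Otherwise some non-zero $v\in V$ is orthogonal to this subspace. By Fubini's theorem there is a countable dense subset $H$ of $\{f\in V:v\cdot f=1\}$ such that $f^\perp$ is null for $\mu$ and $\nu$ whenever $f\in H$. For $f_1,\dots,f_q\in H$ let
$$C:=\{\theta:\theta\cdot f_j<0\text{ for all }j\}.$$
Perturb the list of constants $(0,f_1,\dots,f_q)$, apply $\Phi$, and let the perturbation vanish. The inner products of $v$ with the values at $\mu$ and at $\nu$ are equal, and they tend to $1-\mu(C)$ and $1-\nu(C)$. So $\mu(C)=\nu(C)$.

The sets $C$ form a countable family that is closed under intersection and separates the points of $\Theta$. They therefore generate the Borel sets, and $\mu=\nu$. This is a contradiction.

*Claim 2. $L=V^K$, so $R$ has non-empty interior.*

Fix $\nu\in K$ and $e\in V$ with $\nu(e^\perp)=0$. By Claim 1, after subtracting constants, there is a non-empty finite list $Y$ in $L$ with two properties. All its members vanish at $\nu$, and for each $\mu\ne\nu$ the convex hull of their values at $\mu$ has $e$ in its interior.

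Perturb $Y$, and compare $\Phi(Y)$ with $\Phi(Y,e)$. They agree at every $\mu\ne\nu$, since there nobody selects $e$. At $\nu$ their difference tends to $\nu(\{\theta:\theta\cdot e>0\})\,e$ as the perturbation vanishes. Doing this for both $e$ and $-e$ shows that $e1_\nu\in L$. Such vectors $e$ span $V$, which proves the claim.

Now suppose that $F$ satisfies (L) and $F\notin\overline R$. Take $z$ and $\ell$ from Lemma 5.1. Let $S$ be the support of $\ell$, and put $\tau_\mu:=-\ell(\mu)/|\ell(\mu)|$ for $\mu\in S$. No $p\in\Delta$ has $\tau_\mu\cdot p\le\tau_\mu\cdot F(\mu)$ for all $\mu\in S$, since that would give $\ell\cdot p\ge\ell\cdot F$. So (L) yields $\sum_{\mu\in S}(1-\mu(\tau_\mu))>1$.

By Lemma 3.3 and rescaling, for small $\eta>0$ there are vectors $b_\mu^\pm$ with
$$1\le-\ell(\mu)\cdot b_\mu^\pm\le1+\eta,\qquad\sum_{\mu\in S,\pm}\mu(C_\mu^\pm)>1+2\eta .$$
Choose $h\in V^K$ with $\ell\cdot h=-1-2\eta$, and consider the list of maps $y_\mu^\pm:=h-b_\mu^\pm1_\mu$. Each has a negative inner product with $\ell$.

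Under $\mu\in S$, every member $y'$ of the list has $\ell(\mu)\cdot y'(\mu)\ge\ell(\mu)\cdot h(\mu)$. The types in $C_\mu^\pm$ strictly prefer $y_\mu^\pm$ to all other members, and for it the left side exceeds the right by at least 1. By Fatou's lemma, for perturbations $y$ of the list tending to it,
$$\liminf\ \ell\cdot\Phi(y)\ \ge\ \ell\cdot h+\sum_{\mu\in S,\pm}\mu(C_\mu^\pm)\ >\ 0 .$$
So some tie-free list $y$ has $\ell\cdot y_j<0$ for all $j$ and $\ell\cdot\Phi(y)>0$. For small $t>0$ all $z+ty_j$ lie in $R$, and hence so does $z+t\Phi(y)$. This contradicts Lemma 5.1(i). □

## 7 Example: choosing a project

We return to the last decision problem of Apt and Estévez-Fernández [2007], that of selecting the project with the largest total valuation. Without money the scale of a valuation has no effect on behaviour, so we fix it. Let $\hat\theta\in[0,1]^m$ be the positive affine image of $\theta$ with least entry 0 and greatest entry 1. Any other continuous normalization would serve equally well in Theorem 7.1.

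The welfare per player is $W(\mu,p):=\int\hat\theta\cdot p\,d\mu$, and the ***loss*** of $p$ is $\max_{p'}W(\mu,p')-W(\mu,p)$. For a type profile we use its empirical distribution. A population or profile is ***$r$-diverse*** if every open ball of radius $r$ in $\Theta$ has mass at most $\frac12-r$.

**Theorem 7.1.** *Let $m\ge3$ and $r,\varepsilon>0$. For all sufficiently large $n$ there is an $n$-player game without transfers in which every player has a dominant strategy and the following holds. For every $r$-diverse type profile, with probability at least $1-\varepsilon$ over a uniformly random order, every dominant play has loss at most $\varepsilon$.*

**Proof.** By lower semicontinuity the $r$-diverse populations form a compact set. Let $F(\mu)$ give project $k$ a probability proportional to $\exp(\lambda\int\hat\theta_k\,d\mu)$. This rule is continuous and its loss is at most $(\ln m)/\lambda$. Take $\lambda$ large, and apply Corollary 2.3 and Note 2.1. □

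The next example shows that both the sequential announcements and the random order are needed. Types are written in the normalized form $\hat\theta$.

**Example 7.2.** Let $m=3$ and let 10 divide $n$. Both of the following profiles are $\frac1{10}$-diverse.

| | first 30% | next 30% | last 40% | welfare of the projects |
|---|---|---|---|---|
| profile 1 | $(0,1,0)$ | $(0,0,1)$ | $(1,0,0)$ | $(0.4,\ 0.3,\ 0.3)$ |
| profile 2 | $(0,1,0)$ | $(0,0,1)$ | $(1,\frac12,0)$ | $(0.4,\ 0.5,\ 0.3)$ |

Let $u:=(1,\frac12,0)$, and let $p^1,p^2$ be the lotteries chosen at these profiles by a simultaneous strategy-proof mechanism without transfers. Changing the reports of the last group one at a time gives $u\cdot p^2\ge u\cdot p^1$.

The same inequality holds for any dominant strategies of a sequential game played in the displayed order. The two plays agree on the first 60% of the positions, and we replace the remaining actions from left to right, as in Lemma 3.1.

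If both losses are at most $\varepsilon$, then in each profile the best project has probability at least $1-10\varepsilon$. Hence
$$1-10\varepsilon\ \le\ u\cdot p^1\ \le\ u\cdot p^2\ \le\ \tfrac12+5\varepsilon .$$
So in both settings $\varepsilon\ge\frac1{30}$, however large $n$ is. □

Finally, the threshold of one half cannot be relaxed.

**Example 7.3.** Let $m=4$, and consider the opposite types $u:=(1,\frac23,\frac13,0)$ and $u':=(0,\frac13,\frac23,1)$.

| | one half | other half | welfare of the projects |
|---|---|---|---|
| $\mu_1$ | $u$ | $(0,0,1,0)$ | $(\frac12,\frac13,\frac23,0)$ |
| $\mu_2$ | $u'$ | $(0,1,0,0)$ | $(0,\frac23,\frac13,\frac12)$ |

Let $p^1,p^2$ be the expected outcomes under $\mu_1,\mu_2$ of Borel dominant strategies in any game. By Lemma 3.1, for some lottery $p$,
$$u\cdot p^1+u'\cdot p^2\ \ge\ (u+u')\cdot p\ =\ 1 .$$
If both losses are at most $\varepsilon$, the table shows that each term on the left is at most $\frac13+4\varepsilon$. Hence $\varepsilon\ge\frac1{24}$. □
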